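\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\query}{\mathcal{Q}}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\overline{\theta}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{The Exchange Rate between Hints and Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online linear optimization over the Euclidean ball, Bhaskara, Cutkosky, Kumar, and Purohit showed that a query cost of $20\sqrt T$, spent on $\alpha$-correlated hints, yields $O(\log T)$ regret, whereas a query cost of $o(\sqrt T)$ leaves $\Omega(\sqrt T)$ regret. We determine the location and shape of this transition. In dimension at least three, the minimax regret with budget $Q$ is \emph{exactly} $\sqrt T-Q$ whenever $Q\le\sqrt T-\frac{16}{\alpha}\ln(2T)$. For every budget, it is within an additive $\frac{5}{2\alpha}$ of $\max\{\sqrt T-Q,\ \frac1{2\alpha}\ln(1+2\alpha^2T)\}$. The exchange also works on individual sequences: any algorithm without hints can be converted into one with logarithmic regret, at a query cost close to the largest regret that the original incurs along that sequence. Finally, the threshold depends on how hints are priced. If they are simply counted, the regret with $K\ge\sqrt T/(2\alpha)$ hints is $\frac{T}{4\alpha K}+O(\frac{\log T}{\alpha})$.
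\end{abstract}

\section{Introduction}

A weak prediction of the next cost vector can greatly reduce regret in online linear optimization (OLO). Without predictions, the minimax regret on the Euclidean ball of dimension at least three is exactly $\sqrt T$~\cite{abrt}. Extending work of Hazan and Megiddo~\cite{hm}, Dekel et al.~\cite{dekel} showed that it drops to order $\log T$ if every round comes with a \emph{hint} that is positively correlated with the cost. Bhaskara et al.~\cite{imperfect} made the upper bound dimension-free and robust to bad hints.

Bhaskara, Cutkosky, Kumar, and Purohit~\cite{source} then made the learner pay for hints. In their model, a hint $h_t$ satisfies $\ip{c_t,h_t}\ge\alpha\|c_t\|^2$, and looking at it costs $\alpha\|c_t\|^2$. They obtained expected regret $(78+38\ln(1+T))/\alpha$ at query cost $20\sqrt T$, and showed that query cost $o(\sqrt T)$ cannot improve on the $\sqrt T$ rate. Later work studied bandit feedback~\cite{bandit}, comparison queries~\cite{queried,probes}, and best-action queries~\cite{russo}. With $k$ best-action queries to a fixed set of experts, for instance, the regret decays gradually, at rate $\min\{\sqrt T,T/k\}$.

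The bounds of~\cite{source} do not describe what happens at budget $\kappa\sqrt T$ for a constant $\kappa<20$. The regret could jump at some $\kappa$, or decrease continuously, or pass through intermediate powers of $T$. We therefore ask: \emph{how much regret does one unit of query cost remove, and when does it stop helping?} To our knowledge, this question has not been considered before.

\paragraph{Our contributions.}
Our main result (Theorem~\ref{thm:main}) is that one unit of query cost removes exactly one unit of regret, until the regret is logarithmic. If $V(T,Q)$ is the minimax expected regret with budget $Q$, then
\[
V(T,Q)=\sqrt T-Q\qquad\text{for }0\le Q\le\sqrt T-\tfrac{16}{\alpha}\ln(2T),
\]
and for all $T$, $Q$, and $\alpha$,
\[
\Big|V(T,Q)-\max\Big\{\sqrt T-Q,\ \tfrac1{2\alpha}\ln(1+2\alpha^2T)\Big\}\Big|\le\frac{5}{2\alpha}.
\]
Thus, for fixed $\alpha$, logarithmic regret is possible if and only if $Q\ge\sqrt T-O(\log T)$. A budget of $\sqrt T$ is as good as a free hint in every round, up to an additive constant. The theorem also identifies the optimal leading constant, $1/(2\alpha)$, when hints are free.

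We next count hints instead of pricing them. For unit-length costs the two measures are proportional, and the threshold is at $\sqrt T/\alpha$ hints. In that case we find the exact value of the game with unlimited hints, and show that $\lceil\sqrt T\rceil$ perfect hints give regret below $3.1$. For costs of arbitrary length the threshold disappears, and logarithmic regret takes $\Theta(T/\log T)$ hints. This is consistent with the theorems of~\cite{source}, which bound query cost. It shows that those bounds cannot in general be read as bounds on the number of hints.

Finally, we give a reduction that does not know $T$. It turns any algorithm without hints into one with regret $O(\frac{\log T}{\epsilon\alpha})$. On each sequence, the query cost is at most $\frac1{1-\epsilon}$ times the original algorithm's largest regret on a prefix, plus a constant. Data-dependent regret bounds thereby become bounds on the need for hints.

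\paragraph{Organization.}
Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:alg} gives the main algorithm. Section~\ref{sec:ext} treats counted hints, Section~\ref{sec:lb} proves the lower bounds, and Section~\ref{sec:unknown} gives the reduction. Three longer calculations are deferred to the Supplementary Material.

\section{Preliminaries}\label{sec:prelim}

All norms are Euclidean, and $a_{1:t}=\sum_{i\le t}a_i$. For costs $c_t\in\R^d$ we write
\[
\sigma_t=\|c_t\|^2,\qquad s_t=c_{1:t},\qquad r_t=\|s_t\|,\qquad u_t=\ip{c_t,s_{t-1}/r_{t-1}},
\]
where $s/\|s\|$ means $0$ if $s=0$. Then $u_t^2\le\sigma_t$ and $r_t^2=r_{t-1}^2+2r_{t-1}u_t+\sigma_t$.

{\bf Regret and query cost.} We use the model of~\cite{source}, with all hints good. Fix a known $\alpha\in(0,1]$. In round $t$, the adversary chooses $c_t,h_t$ in the unit ball with $\ip{c_t,h_t}\ge\alpha\sigma_t$. The learner decides whether to query $h_t$, plays $\hat x_t$ in the unit ball, and then sees $c_t$. Its regret and query cost are
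\[
\regret=\sum_{t=1}^T\ip{c_t,\hat x_t}+r_T,\qquad \query=\sum_{t\text{ queried}}\alpha\sigma_t.
\]
Let $V(T,Q)$ be the infimum of the worst-case $\E[\regret]$ over randomized algorithms that guarantee $\E[\query]\le Q$. Our upper bounds hold in every dimension, against adversaries that see all earlier decisions but not the current one. Our lower bounds use oblivious adversaries.

{\bf Plans.} A \emph{plan} chooses $x_t\in\R^d$ and $p_t\ge0$ as functions of $c_1,\dots,c_{t-1}$, subject to $\|x_t\|+p_t\le1$. To execute it, query and play $-h_t$ with probability $p_t$, and otherwise play $x_t/(1-p_t)$. The conditional expected loss is at most $\ip{c_t,x_t}-\alpha p_t\sigma_t$. Define
\[
X_t=\sum_{i\le t}\ip{c_i,x_i},\qquad Q_t=\sum_{i\le t}\alpha p_i\sigma_i,\qquad \bar R=X_T-Q_T+r_T.
\]
Then $\E[\regret]\le\E[\bar R]$ and $\E[\query]=\E[Q_T]$. We will bound $\bar R$ and $Q_T$ on every cost sequence. Using the distance from the boundary to follow a hint is an idea from~\cite{dekel,imperfect}. Using it as a probability parallels the abstention rule of Neu and Zhivotovskiy~\cite{nz}.

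{\bf Potentials.} If $\lambda(\cdot)$ is positive, continuous, and nondecreasing, then $G(r)=\int_0^r v\,dv/\lambda(v)$ is concave as a function of $r^2$, with derivative $1/(2\lambda(r))$. Hence
\begin{equation}\label{eq:G}
G(r_t)-G(r_{t-1})\le\frac{2\ip{c_t,s_{t-1}}+\sigma_t}{2\lambda(r_{t-1})}.
\end{equation}
The choice $\lambda(v)=v+\frac1{2\alpha}$ gives an increasing convex bijection of $[0,\infty)$,
\[
F(r)=r-\tfrac1{2\alpha}\ln(1+2\alpha r).
\]
Put $L(\tau)=F^{-1}(\alpha\tau)-\alpha\tau$. Equivalently, $L(\tau)$ is the nonnegative root of $e^{2\alpha L}=1+2\alpha L+2\alpha^2\tau$. The inequalities $y\le e^{y-1}$ and $e^y\ge1+y+y^2/2$ for $y\ge0$ give
\begin{equation}\label{eq:L}
0\le L(\tau)-\tfrac1{2\alpha}\ln(1+2\alpha^2\tau)\le\tfrac1{4\alpha},\qquad L(\tau)\le\sqrt\tau.
\end{equation}
Finally, let $\eta=\alpha/3$ and $a\oplus b=\frac1\eta\ln(e^{\eta a}+e^{\eta b})$. This soft maximum exceeds $\max\{a,b\}$ by at most $(3\ln2)/\alpha$.

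\section{Main algorithm}\label{sec:alg}

\paragraph{Intuition and outline.}
The minimax strategy without hints plays inside the ball. A plan can therefore follow it while querying with probability $1-\|x_t\|$, and whatever it spends is subtracted from the regret bound $\sqrt T$. The difficulty is that the adversary can prevent the budget from being spent. If all costs equal the same unit vector, then $x_t$ soon approaches the boundary, and only about $\alpha\sqrt T$ is spent.

We must thus control two quantities: the regret if the budget is exhausted, and the regret if every opportunity to query is taken. Section~\ref{sec:two} gives a strategy for each. Both point in the direction $-s_{t-1}$, and the second always plays farther out. Any weight on the first strategy therefore creates extra opportunities to query. Section~\ref{sec:mix} shows that these pay for combining the two strategies by exponential weights at a constant learning rate.

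\subsection{Two extreme budgets}\label{sec:two}

The first potential, $U_n(r)=\sqrt{r^2+n}$, is due to Abernethy et al.~\cite{abrt}. We need the exact slack in their analysis. Write $v_t=U_{T-t}(r_t)$ and $\lo_t=r_{t-1}/v_{t-1}$. Since $v_t^2=v_{t-1}^2+2r_{t-1}u_t-(1-\sigma_t)$, we have
\begin{equation}\label{eq:U}
v_t=v_{t-1}+\lo_tu_t-\xi_t,\qquad\text{where}\quad \xi_t=\frac{(v_t-v_{t-1})^2+1-\sigma_t}{2v_{t-1}}\ge0.
\end{equation}
The second potential, for an unlimited budget, is
\[
W_n(r)=F^{-1}\big(F(r)+\alpha n\big)-\alpha n.
\]
It satisfies $W_0(r)=r$ and $W_T(0)=L(T)$. Let $\hi_t=W_{T-t+1}'(r_{t-1})$.

\begin{lemma}\label{lem:W}
In every round, $\lo_t\le\hi_t\le\min\{1,3r_{t-1}\}$ and
\begin{equation}\label{eq:W}
W_{T-t}(r_t)\le W_{T-t+1}(r_{t-1})+\hi_tu_t+\alpha(1-\hi_t)\sigma_t.
\end{equation}
\end{lemma}
\begin{proof}
Allow $n\ge0$ to be real, and put
\[
\rho=F^{-1}(F(r)+\alpha n),\qquad \lambda=\frac{\rho(1+2\alpha r)}{1+2\alpha\rho}.
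\]
The function $F$ is concave in $r^2$, and $F^{-1}$ is concave and increasing. Hence $W$ is jointly concave in $(r^2,n)$. For $n>0$, direct calculation gives
\[
\frac{\partial W}{\partial(r^2)}=\frac1{2\lambda},\qquad
\frac{\partial W}{\partial n}=\frac1{2\rho},\qquad
\frac1{2\lambda}-\frac1{2\rho}=\alpha\Big(1-\frac r\lambda\Big).
\]
Take $r=r_{t-1}$ and $n=T-t+1$, so that $\hi_t=r/\lambda$. Monotonicity in $n$ and concavity give
\[
W_{n-1}(r_t)\le W_{n-\sigma_t}(r_t)\le W_n(r)+\frac{2ru_t+\sigma_t}{2\lambda}-\frac{\sigma_t}{2\rho},
\]
which is~\eqref{eq:W}.

Next, $\lambda=r$ at $n=0$, and $\partial_n(\lambda^2)=\big(\frac{1+2\alpha r}{1+2\alpha\rho}\big)^2\in[0,1]$. Thus $r\le\lambda\le\sqrt{r^2+n}$, which gives $\lo_t\le\hi_t\le1$. Finally, $\partial_n(\rho^2)=1+2\alpha\rho\ge1$. For $n\ge1$ we therefore have $\rho\ge1$ and $1/\lambda\le2\alpha+1/\rho\le3$.
\end{proof}

\subsection{Combining the two strategies}\label{sec:mix}

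The next lemma is a mixability inequality in the style of Vovk~\cite{vovk}. That abstention can make a linear loss mixable was observed for binary prediction in~\cite{nz}. Here only one of the two quantities being combined receives credit for queries, and the order $\lo\le\hi$ makes this sufficient.

\begin{lemma}\label{lem:mix}
Let $A,B\in\R$ and $0\le\lo\le\hi\le1$. Set $m=e^{\eta B}/(e^{\eta A}+e^{\eta B})$ and $\theta=(1-m)\lo+m\hi$. If $u^2\le\sigma\le1$, then
\[
\big(A-(\theta-\lo)u\big)\oplus\big(B+(\hi-\theta)(u-\alpha\sigma)\big)\le A\oplus B.
\]
\end{lemma}
\begin{proof}
Let $\Delta=\hi-\lo$ and $a=\eta\Delta u\in[-\frac13,\frac13]$. Since $\eta\Delta\alpha\sigma=3\eta^2\Delta\sigma\ge3a^2$, it suffices to show
\[
(1-m)e^{-ma}+me^{(1-m)(a-3a^2)}\le1.
\]
By convexity of the exponential, the left side is at most $1+m(1-m)(e^{-a}+e^{a-3a^2}-2)$. For $|a|\le\frac13$ we have $e^{-a}\le1-a+a^2$ and
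\[
e^{a-3a^2}=e^{a-a^2}e^{-2a^2}\le(1+a)(1-\tfrac32a^2)\le1+a-a^2.
\]
These two bounds add up to $2$.
\end{proof}

We also need to respect the budget, although the price of a query is unknown when it is made. The same soft maximum controls the amount left unspent.

\begin{lemma}\label{lem:budget}
Let $\theta_t\in[0,1]$ and $p_t=\min\{1-\theta_t,\ k_{t-1}/\alpha\}$, where $k_t=Q-Q_t$. Let $P_t=\sum_{i\le t}\alpha(1-\theta_i)\sigma_i$. Then $0\le k_t\le0\oplus(Q-P_t)$ for all $t$.
\end{lemma}
\begin{proof}
Nonnegativity follows from $\sigma_t\le1$. The upper bound holds at $t=0$. For the induction step, let $a=(1-\theta_t)\sigma_t$. Either $k_t=k_{t-1}-\alpha a$, or $k_t=(1-\sigma_t)k_{t-1}\le(1-a)k_{t-1}$. The function $\psi(z)=0\oplus z$ is convex and satisfies $\psi'\le\min\{1,\eta\psi\}$. With $z=Q-P_{t-1}$, we get
\[
\psi(z-\alpha a)\ge\psi(z)-\alpha a\psi'(z)\ge\max\{\psi(z)-\alpha a,\ (1-a)\psi(z)\}\ge k_t.\qedhere
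\]
\end{proof}

\subsection{Full algorithm}

The algorithm tracks
\[
A_t=X_t-Q+U_{T-t}(r_t),\qquad B_t=X_t-P_t+W_{T-t}(r_t).
\]
Each round takes $O(d)$ operations and one evaluation of the scalar function $F^{-1}$.

\begin{algorithm}[H]
\caption{OLO with hint budget $Q$.}\label{alg:main}
\begin{algorithmic}
\FOR{$t=1,\dots,T$}
\STATE $m_t\gets e^{\eta B_{t-1}}/(e^{\eta A_{t-1}}+e^{\eta B_{t-1}})$ and $\theta_t\gets(1-m_t)\lo_t+m_t\hi_t$
\STATE $x_t\gets-\theta_ts_{t-1}/r_{t-1}$ and $p_t\gets\min\{1-\theta_t,\ (Q-Q_{t-1})/\alpha\}$
\STATE Execute $(x_t,p_t)$ as in Section~\ref{sec:prelim}, and observe $c_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $d\ge3$, $T\ge1$, $\alpha\in(0,1]$, and $Q\ge0$.
\begin{enumerate}
\item $\max\{\sqrt T-Q,\ L(T)-\frac52\}\le V(T,Q)\le(\sqrt T-Q)\oplus L(T)$.
\item If $Q\le\sqrt T-\frac{16}\alpha\ln(2T)$, then $V(T,Q)=\sqrt T-Q$.
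\end{enumerate}
\end{theorem}
Together with~\eqref{eq:L}, Part 1 gives the estimate stated in the introduction.

\begin{proof}[Proof of Part 1]
The lower bounds are Theorems~\ref{thm:lb1} and~\ref{thm:lb2}. For any choice of $\theta_t$, \eqref{eq:U} and~\eqref{eq:W} give
\begin{equation}\label{eq:AB}
A_t-A_{t-1}=-(\theta_t-\lo_t)u_t-\xi_t,\qquad
B_t-B_{t-1}\le(\hi_t-\theta_t)(u_t-\alpha\sigma_t).
\end{equation}
By Lemma~\ref{lem:mix}, $A_t\oplus B_t$ does not increase under Algorithm~\ref{alg:main}. We have $\bar R=A_T+k_T$ and $B_T=A_T+Q-P_T$. Lemma~\ref{lem:budget} therefore gives $Q_T\le Q$ and
\begin{equation}\label{eq:end}
\bar R\le A_T+\big(0\oplus(Q-P_T)\big)=A_T\oplus B_T.
\end{equation}
The right side is at most $A_0\oplus B_0=(\sqrt T-Q)\oplus L(T)$.
\end{proof}

In the range of Part 2, this bound exceeds $\sqrt T-Q$ by only an inverse polynomial in $T$, as when a skewed prior protects a baseline expert~\cite{ekmw}. To remove the excess, we play $\lo_t$ until the accumulated slack $\xi_{1:t}$ covers it, and only then start mixing. An adversary that gives up almost no slack must play nearly unit vectors that are nearly orthogonal to $s_{t-1}$. Such costs barely increase $B_t$. Appendix~\ref{app:exact} gives the proof.

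\section{Extensions and applications}\label{sec:ext}

In this section the budget $K$ bounds the expected \emph{number} of queries.

\subsection{Unit-length costs}

Let $V^\circ(T,K)$ be the minimax regret when $\|c_t\|=1$ for all $t$. Each query now costs $\alpha$. Let $f^n$ denote the $n$th iterate of $f(r)=\sqrt{r^2+2\alpha r+1}$, and put $L^\circ=f^T(0)-\alpha T$.

\begin{theorem}\label{thm:unit}
For $d\ge3$,
\[
\max\{\sqrt T-\alpha K,\ L^\circ\}\le V^\circ(T,K)\le\big((\sqrt T-\alpha K)\oplus L^\circ\big)+\frac1\alpha.
\]
Moreover, $V^\circ(T,K)=\sqrt T-\alpha K$ if $\alpha K\le\sqrt T-\frac{16}\alpha\ln(2T)$, and $V^\circ(T,T)=L^\circ$. For fixed $\alpha$, we have $L^\circ=\frac{1-\alpha^2}{2\alpha}\ln T+O(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:unit}. For $\alpha=1$ the hints are perfect and $L^\circ=0$. Thus $\lceil\sqrt T\rceil$ hints give regret at most $1+3\ln2<3.1$.

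For integer $K$ and an oblivious adversary, the budget can be enforced on every run by systematic sampling~\cite{madow}. Draw $\omega$ uniformly from $[0,1)$, and query at time $t$ if $[p_{1:t-1},p_{1:t})$ meets $\omega+\mathbb Z$. Round $t$ is still queried with probability $p_t$. Our plans have $p_{1:T}\le K$, so at most $K$ rounds are queried.

\subsection{Costs of arbitrary length}

Let $V^\#(T,K)$ be the minimax regret when the costs range over the whole ball.

\begin{theorem}\label{thm:count}
For $d\ge3$ and $K>0$, we have $H\le V^\#(T,K)\le H+\frac1{2\alpha}\ln(1+2\alpha T)$, where
\[
H=\begin{cases}\sqrt T-\alpha K&\text{if }K\le\sqrt T/(2\alpha),\\ T/(4\alpha K)&\text{otherwise.}\end{cases}
\]
In particular, for fixed $\alpha$, regret $O(\log T)$ is possible if and only if $K=\Omega(T/\log T)$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lb1} below gives $V^\#(T,K)\ge\sup_{0<\delta\le1}(\delta\sqrt T-\alpha\delta^2K)=H$. For the upper bound, let
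\[
\lambda_0=\min\Big\{\sqrt T,\frac T{2\alpha K}\Big\},\qquad \lambda(v)=\max\Big\{\lambda_0,\ v+\frac1{2\alpha}\Big\}.
\]
Use $x_t=-s_{t-1}/\lambda(r_{t-1})$ and $p_t=\min\{K/T,\ 1/(2\alpha\lambda(r_{t-1}))\}$. Then $\|x_t\|+p_t\le1$ and $p_{1:T}\le K$. By~\eqref{eq:G},
\[
\ip{c_t,x_t}-\alpha p_t\sigma_t+G(r_t)-G(r_{t-1})
\le\sigma_t\Big(\frac1{2\lambda(r_{t-1})}-\frac{\alpha K}T\Big)_+\le\frac1{2\lambda_0}-\frac{\alpha K}T.
\]
Also,
\[
r_T-G(r_T)\le\int_0^T\Big[\Big(1-\frac v{\lambda_0}\Big)_++\frac1{1+2\alpha v}\Big]dv\le\frac{\lambda_0}2+\frac1{2\alpha}\ln(1+2\alpha T).
\]
Sum the first inequality over $t$, add the second, and use $\frac{\lambda_0}2+\frac T{2\lambda_0}-\alpha K=H$.
\end{proof}

\section{Lower bounds}\label{sec:lb}

Both constructions are finite distributions over sequences, chosen independently of the algorithm. Averaging therefore gives lower bounds for randomized algorithms. The first combines the orthogonal adversary of~\cite{abrt} with the random hints of~\cite{source}.

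\begin{theorem}\label{thm:lb1}
Let $d\ge3$ and $\delta\in(0,1]$. There is a distribution over sequences with $\|c_t\|=\delta$ on which every algorithm has $\E[\regret]+\E[\query]\ge\delta\sqrt T$.
\end{theorem}
\begin{proof}
Choose orthonormal vectors $e,e'$ perpendicular to $s_{t-1}$, and fresh uniform signs $\zeta,\zeta'$. Set
\[
h_t=\zeta e,\qquad c_t=\alpha\delta^2\zeta e+\sqrt{\delta^2-\alpha^2\delta^4}\,\zeta'e'.
\]
Then $\ip{c_t,h_t}=\alpha\|c_t\|^2$, and $r_T=\delta\sqrt T$ by orthogonality. Without a query, $c_t$ has conditional mean zero, so the expected loss is zero. After a query, its conditional mean has norm $\alpha\delta^2$. The expected loss is then at least $-\alpha\delta^2$, which is minus the price of the query.
\end{proof}

The second construction uses a drift with perpendicular noise, a familiar source of logarithmic regret on the ball (see~\cite{dekel,huang}). To match $L(T)$ up to a constant, we increase the lengths of the costs gradually.

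\begin{theorem}\label{thm:lb2}
Let $d\ge2$. Every algorithm, even one that sees all hints, has worst-case expected regret at least $L(T)-\frac52$. On unit-length costs it has worst-case expected regret at least $L^\circ$.
\end{theorem}
\begin{proof}
Fix numbers $\sigma_t\in(0,1]$. Let $h_1$ be any unit vector, and let $h_t=s_{t-1}/r_{t-1}$ for $t>1$. With a unit vector $e_t\perp h_t$ and a fresh uniform sign, set
\[
c_t=\alpha\sigma_th_t\pm\sqrt{\sigma_t-\alpha^2\sigma_t^2}\,e_t.
\]
The expected loss is at least $-\alpha\sigma_t$, and $r_t^2=(r_{t-1}+\alpha\sigma_t)^2+\sigma_t-\alpha^2\sigma_t^2$ deterministically. The expected regret is thus at least $r_T-\alpha\sigma_{1:T}$. For $\sigma_t\equiv1$, this equals $L^\circ$.

In general, \eqref{eq:G} gives $F(r_t)-F(r_{t-1})\le\alpha\sigma_t$, so $r_t\le F^{-1}(\alpha\sigma_{1:t})$. The derivative $L'(\tau)=1/(2F^{-1}(\alpha\tau))$ is decreasing and at most $1/(2\alpha\tau)$. Therefore
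\[
r_t-r_{t-1}-\alpha\sigma_t\ge\frac{\sigma_t-\alpha^2\sigma_t^2}{2r_t}\ge\sigma_tL'(\sigma_{1:t})-\frac{\alpha\sigma_t^2}{2\sigma_{1:t}}.
\]
The first terms on the right sum to at least $\int_0^{\sigma_{1:T}}L'(\tau+1)\,d\tau\ge L(\sigma_{1:T})-1$, since $L(1)\le1$.

Now take $\sigma_t=\min\{1,t/(\alpha T)\}$. Then $\sigma_{1:t}\ge t\sigma_t/2$, so the subtracted terms sum to at most
\[
\alpha\sum_{t=1}^T\min\Big\{\frac1t,\frac1{\alpha T}\Big\}\le\alpha\Big(1+\ln\frac1\alpha\Big)\le1.
\]
Finally, $\sigma_{1:T}\ge T-\alpha T/2\ge T/2$, so $L(T)-L(\sigma_{1:T})\le\frac{\alpha T}2\cdot\frac1{\alpha T}=\frac12$.
\end{proof}

\section{Unknown-horizon setting}\label{sec:unknown}

We now give the learner neither $T$ nor a budget. Instead, it has access to an arbitrary deterministic algorithm $\mathcal A$ that plays points $w_t$ in the ball without hints. Let
\[
R^*=\max_{0\le t\le T}\Big(\sum_{i\le t}\ip{c_i,w_i}+r_t\Big)
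\]
be the largest regret of $\mathcal A$ on a prefix of the sequence.

\begin{theorem}\label{thm:convert}
For every $\mathcal A$ and $\epsilon\in(0,\frac12]$, there is an algorithm that runs one copy of $\mathcal A$, uses $O(d)$ additional time per round, and on every fixed sequence of every length satisfies
\[
\E[\regret]\le\frac{5+10\ln(1+\sigma_{1:T})}{\epsilon\alpha},\qquad \E[\query]\le\frac{R^*}{1-\epsilon}+6.
\]
\end{theorem}

The algorithm, given in Appendix~\ref{app:convert}, mixes $w_t$ with a strategy that has logarithmic regret when hints are free. The two points need not be parallel, so Lemma~\ref{lem:mix} does not apply. Instead, their disagreement pulls the mixture into the interior of the ball, and an $\epsilon$ fraction of the resulting gain pays for mixing.

For example, optimistic algorithms have $R^*=O(1+\sqrt{\sum_t\|c_t-c_{t-1}\|^2})$~\cite{chiang,rs}, so a query cost of this order suffices for logarithmic regret. Follow-the-regularized-leader with regularizer $\frac12\lambda_t\|w\|^2$ has regret at most $\lambda_T/2+\sum_t\sigma_t/(2\lambda_t)$ for nondecreasing $\lambda_t$~\cite{mcmahan}. Taking $\lambda_t=\sqrt{2(1+\sigma_{1:t-1})}$ gives $R^*\le\sqrt{2(1+\sigma_{1:T})}$. Thus, even without knowledge of $T$, the leading constant in the query bound $20\sqrt{\sigma_{1:T}}$ of~\cite{source} can be any number above $\sqrt2$.

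The reduction has a converse, at the price of one extra dimension.

\begin{proposition}\label{prop:converse}
For every hinted algorithm $\mathcal H$ in $\R^{d+1}$, there is a deterministic algorithm without hints in $\R^d$ with the following property. On any costs with $\|c_t\|\le\frac12$, its regret is at most $\E[\regret+\query]$ for $\mathcal H$ on the costs $c_t'=(c_t,\zeta_ta_t)$ with hints $(0,\zeta_t)$. Here the $\zeta_t$ are independent uniform signs, and $a_t\in[0,2\alpha\sigma_t]$ solves $a_t=\alpha(\sigma_t+a_t^2)$.
\end{proposition}
\begin{proof}
Such an $a_t$ exists because $4\alpha^2\sigma_t\le1$. We have $\|c'_t\|\le1$, and the hint is good and has price $a_t$. Play the expectation of the first $d$ coordinates of the point played by $\mathcal H$. This depends only on $c_1,\dots,c_{t-1}$. The last coordinate contributes expected loss zero without a query, and loss at least $-a_t$ with one. The claim follows since $\|c'_{1:T}\|\ge\|c_{1:T}\|$.
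\end{proof}

It follows that the threshold constant $1$ in Theorem~\ref{thm:main} requires knowledge of $T$. Harvey et al.~\cite{harvey} proved that every anytime algorithm for two experts can be forced to have $\limsup_t\mathrm{regret}_t/\sqrt t$ arbitrarily close to $\gamma/2$ or larger, where $\gamma=1.3069\ldots$. For OLO on $[-1,1]$, the constant becomes $\gamma$. Suppose that a horizon-free hinted algorithm in the plane has logarithmic regret and query cost $C\sqrt{\sigma_{1:T}}+O(1)$. Apply Proposition~\ref{prop:converse} to scalar costs multiplied by a small $\delta$. After rescaling, the regret without hints is at most $C\sqrt{(1+4\delta^2)t}+O(\delta^{-1}\log t)$. Hence $C\ge\gamma$.

\section{Conclusions}

On the Euclidean ball, query cost and regret trade one for one, down to a logarithmic floor that we determined up to an additive constant. All our upper bounds assume good hints, and it would be interesting to find the corresponding exact tradeoff when some hints are bad. We have also not determined the threshold in the plane, where the construction of Theorem~\ref{thm:lb1} is unavailable.

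\appendix
\section*{Supplementary Material}

\section{Proofs for Section~\ref{sec:alg}}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 2]
Only the upper bound remains. Write $R=\sqrt T-Q$, $L=L(T)$, and $\delta=1/(2T^4)$. The hypothesis gives $\sqrt T\ge R\ge\frac{16}\alpha\ln(2T)$. In particular, $T>100$ and $6/\alpha\le\sqrt T$. Consequently,
\[
L\le\frac{\ln(2T)}\alpha,\qquad 7\le\frac{1.5\ln(2T)}\alpha,\qquad
\frac1\eta\ln\frac1{\eta\delta}=\frac3\alpha\ln\frac{6T^4}\alpha\le\frac{13.5\ln(2T)}\alpha.
\]
Adding these gives
\begin{equation}\label{eq:room}
R\ge L+7+\frac1\eta\ln\frac1{\eta\delta}.
\end{equation}

Modify Algorithm~\ref{alg:main} by setting $\theta_t=\lo_t$ whenever $\xi_{1:t-1}<\delta$. Lemma~\ref{lem:budget}, \eqref{eq:AB}, and~\eqref{eq:end} remain valid. Let $\tau\in\{0,\dots,T\}$ be the last index with $\xi_{1:\tau}<\delta$.

\medskip\noindent{\em Claim.} $B_\tau\le L+\frac92$.

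Since $r_t\le t$, we have $v_t\le T$. By~\eqref{eq:U},
\[
\ip{c_t,s_{t-1}}=v_{t-1}(v_t-v_{t-1}+\xi_t),\qquad |v_t-v_{t-1}|\le\sqrt{2T\xi_t}.
\]
Cauchy--Schwarz gives $\sum_{t\le\tau}|\ip{c_t,s_{t-1}}|\le T(T\sqrt{2\delta}+\delta)\le\frac32$. For $t\le\tau$, \eqref{eq:AB} and Lemma~\ref{lem:W} give $B_t-B_{t-1}\le\hi_t|u_t|\le3|\ip{c_t,s_{t-1}}|$. This proves the claim.

\medskip\noindent{\em Case 1: $\tau<T$.} Round $\tau+1$ still uses $\lo_{\tau+1}$, so $A_{\tau+1}=R-\xi_{1:\tau+1}\le R-\delta$. Also $B_{\tau+1}\le B_\tau+1\le L+6$. From then on, $A_t\oplus B_t$ does not increase. By~\eqref{eq:end} and~\eqref{eq:room},
\[
\bar R\le(R-\delta)\oplus(L+6)\le R-\delta+\frac1\eta e^{\eta(L+7-R)}\le R.
\]

\noindent{\em Case 2: $\tau=T$.} Now $\bar R=R-\xi_{1:T}+k_T$, so it suffices to show that $k_T\le\xi_{1:T}$. By the claim and~\eqref{eq:room},
\[
P_T-Q_T\ge P_T-Q=A_T-B_T\ge R-L-5\ge2.
\]
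Call a round \emph{capped} if $p_t<1-\theta_t$. Only capped rounds contribute to $P_T-Q_T$, and each contributes at most $1$. Hence there are at least two of them. In a capped round, $k_{t-1}<\alpha\le1$ and $k_t=(1-\sigma_t)k_{t-1}$. Moreover, $1-\sigma_t\le2T\xi_{1:T}$ by~\eqref{eq:U}. Since $k_t$ is nonincreasing,
\[
k_T\le(2T\xi_{1:T})^2\le4T^2\delta\,\xi_{1:T}\le\xi_{1:T}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:ext}}\label{app:unit}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
The lower bounds are Theorem~\ref{thm:lb1} with $\delta=1$ and Theorem~\ref{thm:lb2}. The equality $V^\circ=\sqrt T-\alpha K$ in the stated range then follows from Theorem~\ref{thm:main} with $Q=\alpha K$.

For the other upper bounds, we replace $W$ by $W^\circ_n(r)=f^n(r)-\alpha n$. Since $f(r)\ge r+\alpha$, we have $W_n^\circ(r)\ge r$. Define
\[
\lambda_1(r)=f(r),\qquad \lambda_n(r)=\frac{f(r)}{f(r)+\alpha}\,\lambda_{n-1}(f(r)).
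\]
The map $y\mapsto y+2\alpha\sqrt y+1$ is concave and increasing, so $y\mapsto f^{n-1}(\sqrt y)$ is concave. By the chain rule, its derivative at $y=f(r)^2$ is $1/(2\lambda_n(r))$.

Take $r=r_{t-1}$ and $n=T-t+1$, and redefine $\hi_t=r/\lambda_n(r)$. For unit costs, $r_t^2=f(r)^2+2r(u_t-\alpha)$. Thus
\[
W^\circ_{n-1}(r_t)\le W^\circ_{n-1}(f(r))+\hi_t(u_t-\alpha)=W_n^\circ(r)+\hi_tu_t+\alpha(1-\hi_t),
\]
which is~\eqref{eq:W} for $W^\circ$.

We claim that $r+\alpha\le\lambda_n(r)\le r+1/\alpha$ for all $r\ge0$. For $n=1$ this follows from $r+\alpha\le f(r)\le r+1$. Inductively, writing $f=f(r)$,
\[
r+\alpha\le f\le\lambda_n(r)\le\frac{f(f+1/\alpha)}{f+\alpha}\le r+\frac1\alpha.
\]
The last inequality is equivalent to $r(r+\alpha)\le rf$. In particular, $\hi_t\le1$. If $K=T$, take $\theta_t=\hi_t$ and $p_t=1-\theta_t$. Then $B_t$ does not increase, and $\bar R=B_T\le L^\circ$.

For general $K$, run Algorithm~\ref{alg:main} with $W^\circ$, the new $\hi_t$, and $Q=\alpha K$, as long as $\lo_t\le\hi_t$. If this order never fails, the proof of Theorem~\ref{thm:main} applies unchanged. Otherwise, suppose it first fails in round $t+1$. Then
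\[
U_{T-t}(r_t)<\lambda_{T-t}(r_t)\le r_t+1/\alpha.
\]
Stop querying and use $\lo$ in all remaining rounds. By~\eqref{eq:U}, Lemma~\ref{lem:budget}, and the bounds $U_n(r),W^\circ_n(r)\ge r$,
\[
\bar R\le X_t+r_t-Q+k_t+\frac1\alpha\le(A_t\oplus B_t)+\frac1\alpha\le(A_0\oplus B_0)+\frac1\alpha.
\]

Finally, $\ell_t=f^t(0)$ satisfies $\ell_t\ge\alpha t$ and
\[
\ell_t-\ell_{t-1}-\alpha=\frac{1-\alpha^2}{\ell_t+\ell_{t-1}+\alpha}.
\]
For fixed $\alpha$, summing gives $\ell_t=\alpha t+O(\ln(2t))$. Substituting this back shows that the right side is $\frac{1-\alpha^2}{2\alpha t}+O(\ln(2t)/t^2)$. Summing again gives the stated asymptotics of $L^\circ$.
\end{proof}

\section{Proofs for Section~\ref{sec:unknown}}\label{app:convert}

\begin{proof}[Proof of Theorem~\ref{thm:convert}]
Let $\beta=\epsilon\alpha/4\le\frac18$.

\medskip\noindent{\em A horizon-free potential.} Define
\[
\tau_t=\frac1\beta+\sigma_{1:t},\qquad \lambda_t(v)=v+\frac1{2\beta}\Big(1-\frac v{\tau_t}\Big)_+,\qquad M_t=\frac2\beta\ln(1+\sigma_{1:t}).
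\]
Let $\Phi_t=\int_0^{r_t}v\,dv/\lambda_t(v)-M_t$. The function $\lambda_t(v)$ is positive and nondecreasing in both $v$ and $t$. In round $t$, put $\lambda=\lambda_{t-1}(r_{t-1})$, $y_t=-s_{t-1}/\lambda$, and $q_t=1-\|y_t\|\in[0,1]$. Then
\[
\frac1{2\lambda}=\beta q_t+\frac{\min\{1,r_{t-1}/\tau_{t-1}\}}{2\lambda}\le\beta q_t+\frac1{2\tau_{t-1}}.
\]
Also $M_t-M_{t-1}\ge\frac2\beta\cdot\frac{\sigma_t}{1+\sigma_{1:t}}\ge\frac{\sigma_t}{2\tau_{t-1}}$. Hence~\eqref{eq:G} gives
\begin{equation}\label{eq:Phi}
\Phi_t-\Phi_{t-1}\le-\ip{c_t,y_t}+\beta q_t\sigma_t.
\end{equation}
The quantity $1-v/\lambda_t(v)$ lies in $[0,1/(1+2\beta v)]$ and vanishes for $v\ge\tau_t$. Integrating it gives
\begin{equation}\label{eq:gap}
M_t\le r_t-\Phi_t\le M_t+\frac1{2\beta}\ln\big(3(1+\sigma_{1:t})\big).
\end{equation}

\noindent{\em The plan.} Let $\phi(z)=\frac1\beta\ln(1+e^{\beta z})$ and
\[
D_t=\sum_{i\le t}\ip{c_i,w_i}+\Phi_t-(1-\epsilon)Q_t.
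\]
In round $t$, set $m=\phi'(D_{t-1})$ and
\[
x_t=(1-m)w_t+my_t,\qquad p_t=\tfrac12\big(mq_t+m(1-m)\|w_t-y_t\|^2\big).
\]
This is a valid plan, because
\[
2(1-\|x_t\|)\ge1-\|x_t\|^2\ge m(1-\|y_t\|^2)+m(1-m)\|w_t-y_t\|^2\ge2p_t.
\]

\noindent{\em Regret.} By~\eqref{eq:Phi}, $D_t-D_{t-1}\le z:=\ip{c_t,w_t-y_t}+\beta q_t\sigma_t$. We have $\phi''=\beta\phi'(1-\phi')$, $|(\ln\phi'')'|\le\beta$, and $\beta|z|\le\frac38<\ln2$. Monotonicity of $\phi$ and Taylor's theorem therefore give
\[
\phi(D_t)-\phi(D_{t-1})\le mz+\beta m(1-m)z^2.
\]
Now use $z^2\le2\sigma_t\|w_t-y_t\|^2+2\beta^2q_t\sigma_t$ and $\ip{c_t,x_t-w_t}=-m\ip{c_t,w_t-y_t}$. We obtain
\[
\ip{c_t,x_t-w_t}+\phi(D_t)-\phi(D_{t-1})\le2\beta\sigma_t\big(mq_t+m(1-m)\|w_t-y_t\|^2\big)=\epsilon\alpha p_t\sigma_t.
\]
Sum over $t$, using $D_0=0$ and $\phi(D_T)\ge D_T$. This gives $X_T+\Phi_T-Q_T\le(\ln2)/\beta$. By~\eqref{eq:gap},
\[
\bar R\le\frac1\beta\Big(\ln2+\frac{\ln3}2+\frac52\ln(1+\sigma_{1:T})\Big)\le\frac{5+10\ln(1+\sigma_{1:T})}{\epsilon\alpha}.
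\]

\noindent{\em Query cost.} The rounds with $(1-\epsilon)Q_{t-1}<R^*$ form an initial segment, and contribute at most $R^*/(1-\epsilon)+1$ to $Q_T$. In any later round, \eqref{eq:gap} gives $D_{t-1}\le-M_{t-1}$. Thus
\[
p_t\le\tfrac52m\le\tfrac52e^{\beta D_{t-1}}\le\tfrac52(1+\sigma_{1:t-1})^{-2}.
\]
Since $1+\sigma_{1:t}\le2(1+\sigma_{1:t-1})$, the later rounds contribute at most
\[
\frac52\sum_{t=1}^T\frac{\sigma_t}{(1+\sigma_{1:t-1})^2}\le5\sum_{t=1}^T\Big(\frac1{1+\sigma_{1:t-1}}-\frac1{1+\sigma_{1:t}}\Big)\le5.\qedhere
\]
\end{proof}

\end{document}
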